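# TAIL PERFORMANCE AND BREAKDOWN POINTS OF MULTIVARIATE LOCATION ESTIMATORS AT EXPONENTIALLY TAILED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The best large deviations performance compatible with a given finite-sample breakdown point is determined exactly, at unimodal spherical distributions on $\mathbb R^p$ with tails of type $\exp(-ba^r)$. This is done for translation and orthogonal equivariant location estimators at every attainable breakdown point, and for affine equivariant ones at breakdown points up to $\lfloor (n-p+1)/2\rfloor/n$. For $p\ge2$ and odd $n\ge 3$, neither the coordinatewise median nor the $L_1$ estimator shares the distribution-free tail performance $(n+1)/2$ of the univariate median. We show that a conformal barycenter does, at all unimodal spherical distributions with algebraic or exponential tails.

*Key words and phrases.* Breakdown point, tail performance, affine equivariance, conformal barycenter, multivariate median.

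**1. Introduction.** Jurečková (1981) measured the performance of an estimator $t_n$ of a location parameter $\mu$, at a fixed sample size $n$, by the behavior of

$$B(a,t_n)=\frac{-\log P(\|t_n-\mu\|>a)}{-\log P(\|X_1-\mu\|>a)}$$

as $a\to\infty$. He, Jurečková, Koenker and Portnoy (1990) proved that a monotone translation equivariant univariate estimator with breakdown point $m/n$ satisfies

$$m\le\liminf_{a\to\infty}B(a,t_n)\le\limsup_{a\to\infty}B(a,t_n)\le n-m+1, \tag{1.1}$$

for algebraic and exponential tails alike. In particular, the median of an odd sample has performance $(n+1)/2$ at all these distributions.

Lopuhaä and Rousseeuw (1991) carried (1.1) over to monotone estimators in $\mathbb R^p$, but only for algebraic tails. For exponential tails they gave the upper bound at the normal distribution. Kušnier and Mizera (2001) later treated univariate estimators that are scale equivariant instead of monotone. Zuo (2003) related multivariate tail performance to halfspace depth, of which only $\lceil n/(p+1)\rceil$ can be guaranteed [Donoho and Gasko (1992)]. Dimension-free bounds, such as those of Minsker (2015) and Hsu and Sabato (2016), compare $\|t_n-\mu\|$ with a multiple $C>1$ of an order statistic of the $\|X_i-\mu\|$. This is harmless for algebraic tails, but costs a factor $C^r$ for tails of type $\exp(-ba^r)$.

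So what tail performance can a robust multivariate estimator have at these distributions? Section 2 shows that (1.1) can fail. For the coordinatewise median and the $L_1$ estimator it holds for all odd $n$ precisely when $r\le2$, that is, up to the normal distribution.

Sections 3 and 4 give the exact maximum of $\liminf B(a,t_n)$ over estimators with breakdown point at least $m/n$, at unimodal spherical densities. Write $h=n-m+1$. For $r\ge1$ the maximum is $h$. For $r<1$ it is, apart from an explicit rounding,

$$\min\{h,\;2^{r-1}n\}\qquad\text{and}\qquad\min\{p^{r-1}h,\;(p+1)^{r-1}n\}.$$

The first value holds under translation or orthogonal equivariance, for $m\le\lfloor(n+1)/2\rfloor$, and does not depend on $p$. The second holds under affine equivariance, for $m\le\lfloor(n-p+1)/2\rfloor$. We also find that for $p\ge2$ the performance of the minimum volume ellipsoid estimator is bounded in $n$, and that one reweighting step repairs this when $r\ge1$.

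Section 5 gives a single orthogonal equivariant estimator with maximal breakdown point that satisfies (1.1) for both kinds of tails in every dimension. It is the conformal barycenter [Douady and Earle (1986)] of the sample together with the point at infinity. The proof rests on a geometric inequality: the squared distance from this estimate to any point is at most the harmonic mean of the squared distances from that point to the farthest half of the sample.

**2. Tail performance at exponentially tailed distributions.** Let $\mathbf X=\{x_1,\dots,x_n\}$ be a collection of $n\ge2$ points in $\mathbb R^p$. An estimator $t_n(\mathbf X)$ is a symmetric Borel function of these points. Suppose that $t_n(A\mathbf X+v)=At_n(\mathbf X)+v$ for all $v\in\mathbb R^p$ and all $A$ in some class. We call $t_n$ *translation*, *scale*, *orthogonal* or *affine equivariant* when this class consists of $I$, of its positive multiples, of the orthogonal matrices or of the nonsingular matrices, respectively.

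A collection is in *general position* if any $p+1$ or fewer of its points are affinely independent. We say that $t_n$ has *breakdown point at least* $m/n$ if, at every $\mathbf X$ in general position, it stays bounded when $m-1$ points are replaced by arbitrary values. For $m=1$ this is no restriction. Throughout, $h=n-m+1$.

The sample $X_1,\dots,X_n$ comes from a distribution $P$ with density $f(\|x-\mu\|)$, where $f$ is always assumed positive and nonincreasing. All estimators will be translation equivariant, so we take $\mu=0$. Put $\Psi(a)=-\log P(\|X_1\|>a)$. Then $P$ is *algebraically tailed* if $\Psi(a)\sim b\log a$, and *exponentially tailed with exponent* $r>0$ if $\Psi(a)\sim ba^r$, for some $b>0$. Let $\mathcal P$ be the class of all distributions of either kind. The *tail performance* of $t_n$ at $P$ is

$$B(t_n)=\liminf_{a\to\infty}B(a,t_n).$$

For $P\in\mathcal P$, $\varepsilon>0$ and large $s$, the shell $s<\|x\|\le s^{1+\varepsilon}$ has probability at least $\frac12e^{-\Psi(s)}$. Since $f$ is nonincreasing, it follows that

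$$-\log f(s)\le(1+o(1))\Psi(s)+p\log s\qquad\text{as }s\to\infty. \tag{2.1}$$

In the exponential case there is therefore, for each $\varepsilon>0$, a constant $c>0$ with

$$f(s)\ge c\exp\{-(1+\varepsilon)bs^r\}\qquad\text{for all }s. \tag{2.2}$$

The first lemma turns tail performance into a geometric quantity.

LEMMA 2.1. *Let $P$ be exponentially tailed with exponent $r$, and let $t_n$ be translation equivariant. Denote by $\beta_r(t_n)$ the largest $\beta$ such that*

$$\beta\|t_n(\mathbf X)\|^r\le\sum_{i=1}^n\|x_i\|^r \tag{2.3}$$

*for Lebesgue almost all $\mathbf X$. Then $B(t_n)\ge\beta_r(t_n)$, with equality if $t_n$ is scale equivariant.*

PROOF. For $0<b'<b$ the expectation $M=E\exp(b'\|X_1\|^r)$ is finite. By (2.3) and Markov's inequality, $P(\|t_n\|>a)\le M^n\exp\{-b'\beta_r(t_n)a^r\}$. This proves the inequality.

Now let $t_n$ be scale equivariant and $\beta>\beta_r(t_n)$. Put $A=\{\mathbf X:\|t_n(\mathbf X)\|>1,\ \sum\|x_i\|^r<\beta\}$. The set where (2.3) fails is the union of the sets $qA$ over rational $q>0$, so $A$ has positive measure $|A|$. By (2.2),

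$$P(\|t_n\|>a)\ge P(\mathbf X\in aA)\ge c^na^{np}|A|\exp\{-(1+\varepsilon)b\beta a^r\}.$$

Hence $B(t_n)\le\beta$. □

The upper bound in (1.1) requires no monotonicity at these distributions.

LEMMA 2.2. *Let $t_n$ be translation equivariant with breakdown point at least $m/n$.*

(i) *Every nonempty open subset of $(\mathbb R^p)^h$ contains a set $A$ of positive measure such that, for some $K<\infty$, we have $\|t_n(x,y)\|\le K$ for all $x\in A$ and almost all $y\in(\mathbb R^p)^{m-1}$.*

(ii) *At every exponentially tailed $P$ we have $\limsup_{a\to\infty}B(a,t_n)\le h$.*

PROOF. The function $x\mapsto\operatorname{ess\,sup}_y\|t_n(x,y)\|$ is measurable, and it is finite when $x$ is in general position. This gives (i).

For (ii), take $A$ bounded and let $\|v\|=a+K+1$. Consider the samples whose first $h$ points form an element of $A+v$ and whose other points lie in the unit ball. Almost all of them have $\|t_n\|>a$. By (2.2) their probability is at least $\exp\{-(1+o(1))hba^r\}$. □

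The coordinatewise median and the $L_1$ estimator, which minimizes $\sum\|x_i-t\|$, both have breakdown point $\lfloor(n+1)/2\rfloor/n$. This is the largest value possible under translation equivariance [Lopuhaä and Rousseeuw (1991), Section 2].

THEOREM 2.1. *Let $p\ge2$ and $n=2k+1\ge3$, and let $P$ be exponentially tailed with exponent $r$.*

(i) *If $r\le2$, both estimators have $B(t_n)=k+1$.*

(ii) *If $r>2$, the coordinatewise median has $B(t_n)\le1+2^{1-r/2}k<k+1$.*

(iii) *If $r>2$, the $L_1$ estimator has $B(t_n)<k+1$ for all sufficiently large $n$. For fixed $n$ it has $B(t_n)\le1+o(1)$ as $r\to\infty$.*

PROOF. For odd $n$ both estimators are uniquely defined, continuous and scale equivariant. By Lemma 2.1, $B(t_n)$ is the infimum of $\sum\|x_i\|^r$ over all collections whose estimate $t$ has $\|t\|=1$. Lemma 2.2 gives $B(t_n)\le k+1$.

For the coordinatewise median put $s_i=\sum_jt_j^2\,1\{|x_{ij}|\ge|t_j|\}$. Then $s_i\le\min\{1,\|x_i\|^2\}$ and $\sum s_i\ge k+1$. For $r\le2$ we have $\|x_i\|^r\ge s_i$, which gives (i). For (ii), place $k$ points at each of the coordinate vectors $e_1$ and $e_2$, and one at $e_1+e_2$. The estimate is then $e_1+e_2$.

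For the $L_1$ estimator, the optimality condition says that $x_i=t+s_iu_i$ with $s_i\ge0$, $\|u_i\|\le1$ and $\sum u_i=0$, where $\|u_i\|=1$ if $s_i>0$. Put $c_i=-u_i^{\mathrm T}t$. Then

$$\|x_i\|^2=1-2s_ic_i+s_i^2\ge1-c_i^+,$$

so $\|x_i\|^r\ge1-c_i^+$ for $r\le2$. The sums $\sum c_i^+$ and $\sum c_i^-$ are equal, and one of them has at most $k$ nonzero terms. Hence $\sum c_i^+\le k$, which gives (i).

For (iii), take an odd $j<n/2$ and put $c=j/(n-j)$. Place $j$ points at $e_1$, and $(n-j)/2$ points at each of $(1-c^2)e_1\pm c(1-c^2)^{1/2}e_2$. The optimality condition holds at $t=e_1$, so

$$B(t_n)\le j+(n-j)(1-c^2)^{r/2}.$$

With $j\in\{k-1,k\}$ the last term is $O(n^{1-r/2})$. With $j=1$ it tends to $0$ as $r\to\infty$. □

The coordinatewise median is monotone. Theorem 4.1 of Lopuhaä and Rousseeuw (1991) therefore does not extend to all exponentially tailed distributions.

**3. Maximal tail performance of translation and orthogonal equivariant estimators.** Split an integer $N$ into nonnegative integers $N_1,\dots,N_k$ that differ by at most 1; we call such a split *balanced*. Define

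$$\Lambda_k(N)=\Big(\sum_{j=1}^kN_j^{1/r}\Big)^r\quad\text{for }r<1,\qquad\Lambda_k(N)=N\quad\text{for }r\ge1.$$

For $r<1$ we have $k^{r-1}N\le\Lambda_k(N)\le k^r\lceil N/k\rceil$, with equalities when $k$ divides $N$. Moreover $\Lambda_k(N)\to\lceil N/k\rceil$ as $r\to0$. We shall use that for $r<1$ the function $(\sum\rho_i^r)^{1/r}$ is concave and superadditive on $[0,\infty)^n$.

We first need a multivariate substitute for the trimmed mean. When $p=1$ and $H$ is an integer, the average of the middle $2H-n$ order statistics satisfies the inequality below. The lemma says that the same constant can be achieved in every dimension.

LEMMA 3.1. *Let $H$ be a real number with $n/2<H\le n$. For every collection $\mathbf X$ there is a $t\in\mathbb R^p$ such that*

$$(2H-n)\|t-\theta\|\le\sum_{i=1}^nv_i\|x_i-\theta\| \tag{3.1}$$

*for all $\theta\in\mathbb R^p$ and all $v_1,\dots,v_n\in[0,1]$ with sum $H$.*

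PROOF. Each condition (3.1) confines $t$ to a closed ball. By compactness it suffices to treat finitely many of them, say with centers $\theta_j$, weights $v_{ij}$ and radii

$$R_j=(2H-n)^{-1}\sum_iv_{ij}\|x_i-\theta_j\|.$$

We begin as in the usual proof of Kirszbraun's extension theorem. Let $t$ minimize $\max_j(\|t-\theta_j\|-R_j)$, and suppose that the minimum is positive. Translate so that $t=0$, and keep only the indices $j$ at which the maximum is attained. Then $\|\theta_j\|>R_j$. By minimality, the unit vectors $u_j=\theta_j/\|\theta_j\|$ satisfy $\sum\alpha_ju_j=0$ for some $\alpha_j\ge0$ with sum 1.

Define

$$g_{ij}=\sum_l\alpha_lv_{il}(u_j-u_l)=\sum_l\alpha_l\{v_{il}u_j+(1-v_{il})u_l\}.$$

The first expression shows that $\sum_j\alpha_jv_{ij}g_{ij}=0$, and the second that $\|g_{ij}\|\le1$. Hence, for every $i$,

$$\sum_j\alpha_jv_{ij}\|x_i-\theta_j\|\ge\sum_j\alpha_jv_{ij}\,g_{ij}^{\mathrm T}(\theta_j-x_i)=\sum_{j,l}\alpha_j\alpha_lv_{ij}v_{il}\,(u_j-u_l)^{\mathrm T}\theta_j.$$

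Each $(u_j-u_l)^{\mathrm T}\theta_j$ is nonnegative, and $\sum_iv_{ij}v_{il}\ge\sum_i(v_{ij}+v_{il}-1)=2H-n$. Summing over $i$ gives

$$\sum_j\alpha_jR_j\ge\sum_{j,l}\alpha_j\alpha_l(u_j-u_l)^{\mathrm T}\theta_j=\sum_j\alpha_j\|\theta_j\|.$$

This contradicts $\|\theta_j\|>R_j$. □

THEOREM 3.1. *Let $P$ be exponentially tailed with exponent $r$, and let $1\le m\le\lfloor(n+1)/2\rfloor$. The maximum of $B(t_n)$ over all translation equivariant estimators with breakdown point at least $m/n$ equals*

$$\beta=\min\{h,\Lambda_2(n)\}.$$

*It is attained by an orthogonal and scale equivariant estimator that depends on $P$ only through $r$.*

PROOF. We start with the upper bound. By Lemma 2.2 we need only show that $B(t_n)\le\Lambda=\Lambda_2(n)$ when $r<1$. Let $n=n_1+n_2$ be balanced and put $\tau_j=(n_j/\Lambda)^{1/r}$, so that $\tau_1+\tau_2=1$. Take $\|v\|=a+1$. Let $A$ consist of the samples whose first $n_1$ points lie within distance 1 of $v$ and whose other points lie within distance 1 of $0$.

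For $\mathbf X\in A$, either $\|t_n(\mathbf X)\|>\tau_1a$ or $\|t_n(\mathbf X-v)\|>\tau_2a$. One of the two occurs on at least half the volume of $A$. The sample $\mathbf X$ has $n_1$ distant points, and $\mathbf X-v$ has $n_2$. So by (2.2), for some $j$ depending on $a$,

$$-\log P(\|t_n\|>\tau_ja)\le(1+o(1))n_jba^r=(1+o(1))\Lambda\,\Psi(\tau_ja).$$

Hence $B(t_n)\le\Lambda$.

For the construction, put $R(\theta)=(\beta^{-1}\sum\|x_i-\theta\|^r)^{1/r}$ and consider the compact convex set

$$C=\{t:\|t-\theta\|\le R(\theta)\text{ for all }\theta\}.$$

We show that $C$ is not empty. For $r\ge1$ it contains the mean of any $h$ points of $\mathbf X$, by Jensen's inequality.

For $r<1$, consider the convex function $\phi(j)=(j/\Lambda)^{1/r}$. Let $\ell$ be its tangent at $n/2$ if $n$ is even, and the line through its values at $(n\pm1)/2$ if $n$ is odd. In both cases $\ell(n/2)=\frac12$, and $\ell\le\phi$ at all nonnegative integers. In particular $\ell(0)\le0$, so $\ell(j)=(j-\lambda)/(n-2\lambda)$ for some $0\le\lambda<n/2$.

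Take $t$ from Lemma 3.1 with $H=n-\lambda$. Given $\theta$, order the distances $\|x_i-\theta\|$ as $\rho_1\ge\dots\ge\rho_n$ and put $\rho_{n+1}=0$. Apply (3.1) with $v_i=(i-\lambda)^+-(i-1-\lambda)^+$. Summation by parts and superadditivity give

$$\|t-\theta\|\le\sum_{j=1}^n\ell(j)^+(\rho_j-\rho_{j+1})\le\Lambda^{-1/r}\sum_{j=1}^nj^{1/r}(\rho_j-\rho_{j+1})\le\Big(\Lambda^{-1}\sum_{i=1}^n\rho_i^r\Big)^{1/r}.$$

Thus $t\in C$.

Next let $S$ be any subcollection of $h$ points, with mean $z$, and put $\delta=\max_S\|x_i-z\|$. We claim that $C$ contains a point within distance $\delta$ of $z$. First,

$$R(\theta)^2\ge\|z-\theta\|^2-\delta^2. \tag{3.2}$$

Indeed, suppose that $d=\|z-\theta\|>\delta$. Projection on the direction of $z-\theta$ gives $\|x_i-\theta\|\ge d+y_i$ on $S$, where the $y_i\in[-\delta,\delta]$ have mean zero. The function $\log(d+y)$ lies above its chord on $[-\delta,\delta]$, so these $h$ distances have geometric mean at least $(d^2-\delta^2)^{1/2}$. Since $\beta\le h$, their geometric mean is at most $R(\theta)$. This proves (3.2).

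Now let $t\in C$ with $\|t-z\|>\delta$. Put $\gamma=\delta^2/\|t-z\|^2$ and $t'=z+\gamma(t-z)$. Then $\|t'-z\|\le\delta$, and by (3.2)

$$\|t'-\theta\|^2=(1-\gamma)(\|z-\theta\|^2-\delta^2)+\gamma\|t-\theta\|^2\le R(\theta)^2.$$

So $t'\in C$, which proves the claim.

For each $S$ that minimizes $\delta$, take the point of $C$ nearest to $z$, and let $t_n(\mathbf X)$ be the average of these points. This estimator is orthogonal and scale equivariant. It is measurable because $\mathbf X\mapsto C$ has a closed graph. It lies in $C$, so $B(t_n)\ge\beta$ by Lemma 2.1.

Finally, replace $m-1$ points of any collection $\mathbf X$. Since $h$ original points remain, the minimal $\delta$ is at most the diameter of $\mathbf X$. Since $h\ge m$, every $S$ contains an original point. The estimate therefore stays bounded. □

**4. Affine equivariance and tail performance.** Is this maximum also attained by affine equivariant estimators? In general it is not, because such an estimator must satisfy (2.3) in every direction separately.

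LEMMA 4.1. *Let $t_n$ be affine equivariant, and let $u$ be a nonconstant affine function on $\mathbb R^p$. Then*

$$\beta_r(t_n)\,|u(t_n(\mathbf X))|^r\le\sum_{i=1}^n|u(x_i)|^r\qquad\text{for almost all }\mathbf X.$$

PROOF. Choose a linear map $L$ such that $x\mapsto(u(x),\varepsilon Lx)$ is a nonsingular affine map of $\mathbb R^p$ for $\varepsilon>0$. Apply (2.3) to the image of $\mathbf X$, and let $\varepsilon\to0$ along a sequence. □

The next proof combines simplex configurations with Helly's theorem. Both are familiar from halfspace depth [Donoho and Gasko (1992)]. Chen and Cherapanamjeri (2023) used them to study affine equivariant mean estimation under a second moment assumption.

THEOREM 4.1. *Let $P$ be exponentially tailed with exponent $r$, let $n\ge p+1$, and let $1\le m\le\lfloor(n-p+1)/2\rfloor$. The maximum of $B(t_n)$ over all affine equivariant estimators with breakdown point at least $m/n$ equals*

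$$\beta=\min\{\Lambda_p(h),\Lambda_{p+1}(n)\}.$$

PROOF. For $r\ge1$ the upper bound is Lemma 2.2. Let $r<1$, and recall that $B(t_n)=\beta_r(t_n)$. Let $v_1,\dots,v_p$ be affinely independent points with last coordinate zero, and let $v_0=Le_p$ with $L\ge1$. Denote by $u_0,\dots,u_p$ the barycentric coordinates of this simplex. Their gradients are bounded uniformly in $L$, and $|u_0(x)|\le\|x\|/L$.

Place balanced groups of $n_0,\dots,n_p$ points within distance $\varepsilon$ of the vertices. By Lemma 4.1, almost all such samples satisfy

$$1=\sum_{j=0}^pu_j(t_n)\le B(t_n)^{-1/r}\sum_{j=0}^p(n_j+o(1))^{1/r},$$

where $o(1)$ refers to $\varepsilon\to0$. Hence $B(t_n)\le\Lambda_{p+1}(n)$.

Next place the first $h$ points in balanced groups of sizes $h_1,\dots,h_p$ within $\varepsilon$ of $v_1,\dots,v_p$. Lemma 2.2(i) gives a set $A$ of such configurations and a bound $K$, neither of which depends on $L$. Place the other $m-1$ points within $\varepsilon$ of $v_0$. For almost all the resulting samples,

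$$1-K/L\le\sum_{j=1}^pu_j(t_n)\le B(t_n)^{-1/r}\sum_{j=1}^p(h_j+o(1))^{1/r},$$

with $o(1)$ uniform in $L$. Letting first $L\to\infty$ and then $\varepsilon\to0$ gives $B(t_n)\le\Lambda_p(h)$.

For the construction, again let $r<1$. We need the following inequality. If an $N\times k$ array of nonnegative numbers $y_{ij}$ has all row sums at least $\gamma$, then

$$\sum_{j=1}^k\Big(\sum_{i=1}^Ny_{ij}^r\Big)^{1/r}\ge\gamma\,\Lambda_k(N)^{1/r}. \tag{4.1}$$

Indeed, the left side is nondecreasing and concave. It is therefore minimized by an array in which each row has one entry $\gamma$ and all other entries zero. Its value there is $\gamma\sum N_j^{1/r}$ with $\sum N_j=N$, and this is smallest for a balanced split.

Fix a subcollection $S$ of $h$ points. For an affine function $u$ put

$$c_1(u)=\Big(\beta^{-1}\sum_{i=1}^n|u(x_i)|^r\Big)^{1/r},\qquad c_2(u)=\max_S|u(x_i)|,\qquad c=\min\{c_1,c_2\}.$$

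Let $C_S=\{t:u(t)\le c(u)\text{ for all affine }u\}$. This set is compact and convex, and its points satisfy $\|t\|\le\max_S\|x_i\|$.

Suppose that $C_S$ is empty. By compactness and Helly's theorem, some $p+1$ or fewer of its defining inequalities are inconsistent. By Farkas' lemma and the homogeneity of $c$, there are then at most $p+1$ affine functions with

$$\sum_ju_j\equiv1\qquad\text{and}\qquad\sum_jc(u_j)<1. \tag{4.2}$$

Let $J=\{j:c(u_j)=c_1(u_j)\}$. If $J$ contains all indices, (4.1) gives $\sum c(u_j)\ge(\Lambda_{p+1}(n)/\beta)^{1/r}\ge1$. Otherwise $J$ has at most $p$ elements. Put $s=\sum_{j\notin J}c_2(u_j)<1$. On $S$ we have $\sum_{j\in J}|u_j(x_i)|\ge1-s$, so (4.1) gives

$$\sum_jc(u_j)\ge s+(1-s)\big(\Lambda_p(h)/\beta\big)^{1/r}\ge1.$$

Both cases contradict (4.2). Hence $C_S$ is not empty.

Let $t_S$ be the centroid of $C_S$, taken within its affine hull. When $r\ge1$, let $t_S$ be the mean of $S$ instead. Define $t_n(\mathbf X)$ as the average of $t_S$ over all $S$ whose convex hull has minimal volume. This estimator is measurable and affine equivariant. Each $t_S$ satisfies (2.3), and hence so does their average. Therefore $B(t_n)\ge\beta$.

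Now replace $m-1$ points of a collection $\mathbf X$ in general position. The minimal volume is at most that of the convex hull of $\mathbf X$. Every $S$ retains at least $n-2m+2\ge p+1$ original points, so its hull contains one of finitely many fixed nondegenerate simplices. Convex sets of bounded volume that contain such a simplex are uniformly bounded. Hence $t_n$ stays bounded. □

The upper bound in Theorem 4.1 holds for every $m$; we do not claim that it is attained beyond the stated range. Letting $r\to0$ leads to the least favorable performance.

COROLLARY 4.1. *For $n$ and $m$ as in Theorem 4.1, the maximum of $\inf_{P\in\mathcal P}B(t_n)$ over all affine equivariant estimators with breakdown point at least $m/n$ equals*

$$D=\min\{\lceil h/p\rceil,\lceil n/(p+1)\rceil\}.$$

PROOF. The upper bound follows from Theorem 4.1 as $r\to0$. For attainment, replace $C_S$ by the intersection of the convex hull of $S$ with the convex hulls of all subcollections of $n-D+1$ points. Since $p(D-1)<h$ and $(p+1)(D-1)<n$, any $p+1$ of these hulls share a sample point. By Helly's theorem the intersection is not empty. The resulting estimate has norm at most the $D$th largest $\|x_i\|$. Hence $P(\|t_n\|>a)\le\binom nDe^{-D\Psi(a)}$. □

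For $p\ge2$, requiring a breakdown point near $\frac12$ thus lowers the minimax performance of affine equivariant estimators from about $n/(p+1)$ to about $n/(2p)$. A particular high breakdown estimator can do much worse.

MINIMUM VOLUME ELLIPSOID ESTIMATOR. The MVE location estimate is the center of the smallest ellipsoid covering $h_0=\lfloor(n+p+1)/2\rfloor$ points. Its one-step reweighted version with indicator weights is the mean of all points in this ellipsoid, after enlargement by a fixed factor of at least 1. Both are affine equivariant with breakdown point at least $\lfloor(n-p+1)/2\rfloor/n$ [Lopuhaä and Rousseeuw (1991), Theorems 3.1 and 5.1]. For this breakdown point and $r\ge1$, the maximum in Theorem 4.1 is $\lceil(n+p+1)/2\rceil$.

THEOREM 4.2. *Let $p\ge2$ and $n\ge p+1$, and let $P$ be exponentially tailed with exponent $r$. The MVE location estimator has $B(t_n)\le(p+1)^r$. If $r\ge1$, the reweighted version has $B(t_n)\ge\lfloor(n+p+1)/2\rfloor$.*

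PROOF. The second statement follows from Jensen's inequality and Lemma 2.1, since the estimate is a mean of at least $h_0$ points.

For the first, let $u$ be the first coordinate. Choose $u(x_1)=1$ and $|u(x_i)|<\varepsilon$ for $i\ge2$. Give $x_1,\dots,x_{h_0}$ last coordinate zero, and choose the points otherwise generically. Then no other $h_0$ points lie in a hyperplane. For all nearby collections in general position, the MVE is therefore the smallest ellipsoid containing the first $h_0$ points.

By the theorem of John (1948), shrinking this ellipsoid by a factor $p$ about its center $t$ brings it inside the convex hull of these points. So $t-(x_1-t)/p$ lies in that hull, and $(p+1)u(t)\ge u(x_1)-p\varepsilon$. Apply Lemma 4.1 and let $\varepsilon\to0$. □

Reweighting does not improve the rate of convergence of the MVE [Lopuhaä (1999)]. For $r\ge1$ it does raise the tail performance from a bounded value to within 1 of the maximum.

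**5. Tail performance of Student likelihood estimators.** The optimal estimators of Section 3 depend on $r$. We now look for one estimator that does as well as the univariate median throughout $\mathcal P$.

CONFORMAL ESTIMATOR. Let $H$ be a real number with $n/2<H<n$. If some point occurs at least $H$ times in $\mathbf X$, let $t_n^H(\mathbf X)$ be that point. Otherwise let it be the location part of the solution $(t,\sigma)$, $\sigma>0$, of

$$\sum_{i=1}^nw_i(x_i-t)=0,\qquad\sum_{i=1}^nw_i=H,\qquad\text{where }w_i=\frac{\sigma^2}{\sigma^2+\|x_i-t\|^2}. \tag{5.1}$$

These are the likelihood equations for the location and scale of a spherical Student distribution with $pH/(n-H)$ degrees of freedom.

Existence and uniqueness follow from a known result. Let $\Pi(y)=(2y,\|y\|^2-1)/(\|y\|^2+1)$ and $\Pi(\infty)=(0,1)$. Consider a finite measure on $\mathbb R^p\cup\{\infty\}$ in which every atom has less than half the total mass. Then exactly one pair $(t,\sigma)$ makes its image under $x\mapsto\Pi((x-t)/\sigma)$ have mean zero. This pair is the conformal barycenter [Douady and Earle (1986); see Cantarella and Schumacher (2020), Section 5].

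For the measure with unit masses at the $x_i$ and mass $2H-n$ at $\infty$, the mean zero condition is exactly (5.1). By uniqueness, $t_n^H$ is orthogonal and scale equivariant. For the link between Möbius maps and Cauchy estimation, see McCullagh (1996).

THEOREM 5.1. *Let $(n+1)/2\le H<n$ and $m=\lfloor n-H\rfloor+1$. For any collection $\mathbf X$ and any $\theta\in\mathbb R^p$, order the distances $\|x_i-\theta\|$ as $\rho_1\ge\dots\ge\rho_n$. Then*

$$\|t_n^H(\mathbf X)-\theta\|^2\le\Big(\frac1m\sum_{i=1}^m\rho_i^{-2}\Big)^{-1}, \tag{5.2}$$

*where the right side is $0$ if $\rho_m=0$.*

PROOF. Note that $m-1\le n-H$ and $m\le H$. If the estimate is a point that occurs at least $H$ times, then $\rho_m\ge\|t_n^H-\theta\|$ and (5.2) is clear. Otherwise (5.1) holds. We may assume that $t\ne\theta$, and by scale equivariance that $\|t-\theta\|=1$. Since $w_i\|x_i-t\|^2=\sigma^2(1-w_i)$, equations (5.1) give

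$$\sum_{i=1}^nw_i\rho_i^2=H+(n-H)\sigma^2. \tag{5.3}$$

By the Cauchy–Schwarz inequality,

$$\rho_i^2\le(1+\|x_i-t\|)^2\le(1+\sigma^2)\big(1+\|x_i-t\|^2/\sigma^2\big).$$

Thus $w_i\rho_i^2\le1+\sigma^2$. The right side of (5.3) exceeds $(m-1)(1+\sigma^2)$, so $\rho_m>0$.

In the middle sum below, the terms with $i\ge m$ are nonpositive. Hence

$$\frac{H+(m-1)\sigma^2}{\rho_m^2}-H\le\sum_{i=1}^nw_i\Big(\frac{\rho_i^2}{\rho_m^2}-1\Big)\le(1+\sigma^2)\sum_{i<m}\big(\rho_m^{-2}-\rho_i^{-2}\big).$$

The terms $(m-1)\sigma^2\rho_m^{-2}$ cancel. Dropping the nonpositive term $-\sigma^2\sum_{i<m}\rho_i^{-2}$ on the right leaves

$$\sum_{i<m}\rho_i^{-2}+(H-m+1)\rho_m^{-2}\le H.$$

So a weighted average of $\rho_1^{-2},\dots,\rho_m^{-2}$ is at most 1. Since $H-m+1\ge1$, any extra weight falls on the largest of these numbers. Their ordinary average is therefore at most 1 as well. □

THEOREM 5.2. *For $H$ and $m$ as in Theorem 5.1, the estimator $t_n^H$ stays bounded when $m-1$ points of any collection are replaced, and it satisfies* (1.1) *at every $P\in\mathcal P$. For $H=(n+1)/2$ it maximizes $\inf_{P\in\mathcal P}B(t_n)$ over all translation equivariant estimators, with value $\lfloor(n+1)/2\rfloor$. If moreover $n$ is odd, then*

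$$\lim_{a\to\infty}B(a,t_n^H)=\frac{n+1}2\qquad\text{for every }P\in\mathcal P\text{ and every }p.$$

PROOF. Inequality (5.2) implies

$$\|t_n^H-\theta\|\le\sqrt m\,\rho_m, \tag{5.4}$$

which gives the first statement.

Let $P$ be exponentially tailed. The power mean of order $-2$ is at most that of order $r$, so (5.2) gives (2.3) with $\beta=m$. Lemmas 2.1 and 2.2 now yield (1.1).

Let $P$ be algebraically tailed. By (5.4),

$$P(\|t_n^H\|>a)\le\binom nm\exp\{-m\Psi(a/\sqrt m)\},$$

which gives the lower bound in (1.1). For the upper bound, take $\|\theta\|=3a$. If $h$ observations fall within $a/\sqrt m$ of $\theta$, then (5.4) forces $\|t_n^H\|>a$. By (2.1), this event has probability at least $a^{-hb-o(1)}$.

For $H=(n+1)/2$ we have $m=\lfloor(n+1)/2\rfloor=\lim_{r\to0}\Lambda_2(n)$. The minimax property therefore follows from Theorem 3.1, applied with no breakdown restriction. For odd $n$ the two sides of (1.1) coincide. □

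REMARK 5.1. The univariate result (1.1) needs only the tail condition $\Psi(a+c)/\Psi(a)\to1$ for fixed $c$. For $p\ge2$ this is not enough: it holds for a distribution at which every translation equivariant estimator has $B(t_n)\le\lceil n/(p+1)\rceil$.

To see this, fix $(p^2-1)^{1/2}<\alpha<\alpha'<p$. Let $\chi$ equal $0$ up to $\alpha$, equal $1$ from $\alpha'$ on, and be linear in between. Take $f$ proportional to $e^{-\phi}$, where

$$\phi(s)=s+\sum_{k\ge1}ka_k\,\chi(s/a_k),\qquad a_k=(k!)^2.$$

Since $\phi'\ge1$ and $\phi'(s)=o(s)$, we have $\Psi\sim\phi$, and the tail condition holds.

Let $v_0,\dots,v_p$ be unit vectors forming a regular simplex centered at $0$, and put $\theta_j=-pv_j$. Then $\|v_i-\theta_j\|^2=p^2-1$ for $i\ne j$, while every point of $\mathbb R^p$ is at distance at least $p$ from some $\theta_j$. Consider the samples with balanced groups in the unit balls around the points $a_kv_i$. For some $j$, on at least a fraction $1/(p+1)$ of their volume, translation by $-a_k\theta_j$ gives $\|t_n\|\ge pa_k$. For large $k$, only the $j$th group then lies beyond radius $\alpha a_k$. Hence

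$$-\log P(\|t_n\|>\alpha'a_k)\le\lceil n/(p+1)\rceil ka_k+O(a_k),$$

whereas $\Psi(\alpha'a_k)\sim ka_k$.

Finally, Student likelihoods give explicit optimal estimators for the unrestricted case $m=1$ of Sections 3 and 4, subject to a divisibility condition. For $\nu>1$ and $n\ge p+1$ points in general position, the elliptical Student likelihood with $\nu$ degrees of freedom has a unique maximum in location and scatter [Kent and Tyler (1991)]. Its location part $t$ is affine equivariant. With $V$ equal to $\nu$ times the scatter matrix, and $w_i=\{1+(x_i-t)^{\mathrm T}V^{-1}(x_i-t)\}^{-1}$, the likelihood equations are

$$\sum_{i=1}^nw_i(x_i-t)=0,\qquad\sum_{i=1}^nw_i(x_i-t)(x_i-t)^{\mathrm T}=\frac n{\nu+p}V. \tag{5.5}$$

THEOREM 5.3. *Let $P$ be exponentially tailed with exponent $r<1$.*

(i) *For $H=(1+r)n/2$ we have $B(t_n^H)\ge2^{r-1}n$. For even $n$ this is the maximum over all translation equivariant estimators.*

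(ii) *For $n\ge p+1$, the elliptical Student location estimator with $\nu=(1+rp)/(1-r)$ has $B(t_n)\ge(p+1)^{r-1}n$. When $p+1$ divides $n$ this is the maximum over all affine equivariant estimators.*

PROOF. By Lemma 2.1 and Theorems 3.1 and 4.1, it suffices to verify (2.3) for collections in general position with $\|t\|=1$. Put $k=2$ in case (i) and $k=p+1$ in case (ii). Let $\lambda=(1-r)n/k$ and $H=\lambda+rn$. In case (i) put $\rho_i=\|x_i\|$. In case (ii) put $\rho_i=|t^{\mathrm T}x_i|\le\|x_i\|$ and $\sigma^2=t^{\mathrm T}Vt$. In both cases

$$w_i\{\sigma^2+(\rho_i-1)^2\}\le\sigma^2,\qquad M:=\sum_iw_i\rho_i\ge H,\qquad Q:=\sum_iw_i\rho_i^2=H+\lambda\sigma^2.$$

In case (i) these relations follow from (5.1) and (5.3). In case (ii) the first follows from the Cauchy–Schwarz inequality, and the others from (5.5). Here $\sum w_i=H$ is obtained by multiplying the second equation by $V^{-1}$ and taking traces.

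The function

$$g(\rho)=\rho^{r-1}\{\sigma^2+(\rho-1)^2\}=(1+\sigma^2)\rho^{r-1}-2\rho^r+\rho^{r+1}$$

is convex on $(0,\infty)$. Put $z=Q/M$ and $e=z-1$. Jensen's inequality, with weights $w_i\rho_i/M$ on the positive $\rho_i$, gives

$$\sum_i\rho_i^r\ge\sigma^{-2}\sum_{\rho_i>0}w_i\rho_i\,g(\rho_i)\ge\sigma^{-2}Mg(z)=z^{r-2}Q\,(1+e^2/\sigma^2).$$

Since $M\ge H\ge\lambda$, we have $e\le\lambda\sigma^2/H\le\sigma^2$. Therefore

$$Q\,(1+e^2/\sigma^2)-z(H+\lambda e)=(\lambda\sigma^2-He)(\sigma^2-e)/\sigma^2\ge0.$$

The weighted arithmetic–geometric mean inequality now yields

$$\sum_i\rho_i^r\ge z^{r-1}(H+\lambda e)=n\Big\{rz^{r-1}+(1-r)\frac{z^r}k\Big\}\ge nk^{r-1}.\qquad\square$$

## REFERENCES

CANTARELLA, J. and SCHUMACHER, H. (2020). Computing the conformal barycenter. arXiv:2004.03958.

CHEN, Z. and CHERAPANAMJERI, Y. (2023). Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

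DONOHO, D. L. and GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

DOUADY, A. and EARLE, C. J. (1986). Conformally natural extension of homeomorphisms of the circle. *Acta Math.* **157** 23–48.

HE, X., JUREČKOVÁ, J., KOENKER, R. and PORTNOY, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

HSU, D. and SABATO, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**(18) 1–40.

JOHN, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday* 187–204. Interscience, New York.

JUREČKOVÁ, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9** 578–585.

KENT, J. T. and TYLER, D. E. (1991). Redescending $M$-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

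KUŠNIER, J. and MIZERA, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* **53** 244–261.

LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

LOPUHAÄ, H. P. and ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

MCCULLAGH, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* **24** 787–808.

MINSKER, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* **21** 2308–2335.

ZUO, Y. (2003). Finite sample tail behavior of multivariate location estimators. *J. Multivariate Anal.* **85** 91–105.
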